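# Optimized Schwarz Methods with Variable Transmission Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robin and second order transmission conditions of optimized Schwarz methods usually have constant coefficients, and the convergence factor then tends to one as the overlap $L$ shrinks. We study how much can be gained from nonnegative coefficients that vary along the interface. We consider $\eta-\Delta$, $\eta>0$, on two overlapping half spaces, and measure the convergence factor in the energy norm. In two dimensions, the exponents in the factors $1-O(L^{1/3})$, $1-O(L^{1/5})$, and $1-O(L^{1/9})$ obtained with constants cannot be improved. In three dimensions, we give explicit second order conditions, different on the two sides, whose convergence factor is bounded by an absolute constant less than one. This remains true for the seven-point scheme with one cell of overlap. If the coefficient may vary on arbitrarily fine scales, then the infimum of the convergence factor of the continuous three-dimensional algorithm is zero, even with the same second order condition on both sides.

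**Key words.** optimized Schwarz methods, variable transmission coefficients, lower bounds, mesh independent convergence, homogenization

**AMS subject classifications.** 65N55, 65F10, 35B27

## 1. Introduction

The speed of a Schwarz method depends on the transmission conditions between its subdomains. The best conditions involve the Dirichlet-to-Neumann map, which is nonlocal. Optimized Schwarz methods replace it by a differential operator with tuned coefficients; see [13] and the survey [11]. For $\eta-\Delta$ and overlap $L$, Gander [7] obtained the optimal convergence factor $1-O(L^{1/3})$ for Robin conditions, and $1-O(L^{1/5})$ for second order and for two-sided Robin conditions. Two-sided second order conditions lead to the exponent $1/9$; see [6]. In these results the coefficients are constant, as Fourier analysis requires. However, [7] opens with the suggestion of Lions [15] that the constants could be replaced by functions on the interface. We ask how far this freedom improves the results of [7] for its own, translation invariant, model problem. Three lines of earlier work bear on this question.

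The first concerns variable transmission coefficients. They have been used to follow features of the problem, such as cross points [9] or jumps in the diffusivity [12]. Taghibakhshi et al. [17] optimized the individual entries of the interface matrices numerically, and on a small two-dimensional grid they outperformed the optimized constant second order conditions. These works do not determine whether variable coefficients can change the exponents above.

The second concerns mesh independent convergence. It has been obtained with nonlocal transmission operators [5], with an additional relaxation step [4], and by exploiting differences between the equations in the subdomains [10]. Cycling through several Robin parameters makes the dependence on the mesh arbitrarily weak [8]. We are not aware of a uniform bound for the stationary, unrelaxed algorithm of [7] with second order conditions in a homogeneous medium.

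The third comes from homogenization. Thin, highly conducting fibers produce nonlocal effective equations in three dimensions, as discovered by Fenchenko and Khruslov; see [1]. Camar-Eddine and Seppecher [3] showed that general Dirichlet forms can be reached by adding one nonlocal interaction at a time. For equicoercive diffusion energies in two dimensions, such effects are absent [2]. These results suggested our constructions, but we do not use them in the proofs. In our setting only the surface coefficient can be chosen, and fibers with different directions have to cross.

For two half spaces and nonnegative coefficients, we prove the following about the convergence factor $\rho$ in the energy norm.

1. In two dimensions, $\rho\ge 1-C(\sqrt\eta L)^{1/(2r+1)}$, where $r\le4$ is the number of free coefficient functions. Constants attain this exponent (Theorem 3.3).
2. In three dimensions, explicit two-sided second order conditions give $\rho\le\rho_0<1$ for all $\eta,L>0$ (Theorem 4.3). The same holds for the seven-point scheme with $L=h$, with no change in the stencil (Corollary 4.4).
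3. In three dimensions, the second order min-max problem of [7] has infimum zero for every $L>0$ once its coefficient $q$ is allowed to be a function (Theorem 5.2). This is a result for the continuous algorithm.

The proof of the second result gives no useful numerical value for $\rho_0$, and we do not claim a gain at the mesh sizes used in practice. We do not consider nonoverlapping methods or more than two subdomains.

## 2. The Schwarz algorithm with variable coefficients

We consider finite energy solutions of
$$(\eta-\Delta)u=f\quad\text{in }\mathbb R^d,\qquad \eta>0,\quad d\in\{2,3\},$$
with subdomains $\Omega_1=\{x<L\}$ and $\Omega_2=\{x>0\}$, $L>0$. The tangential variables are $y$ for $d=2$ and $(y,z)$ for $d=3$. The algorithm solves $(\eta-\Delta)u_j^n=f$ in $\Omega_j$ with
$$
\begin{aligned}
(\partial_x+\mathcal S_1)u_1^n&=(\partial_x+\mathcal S_1)u_2^{n-1}&&\text{at }x=L,\\
(-\partial_x+\mathcal S_2)u_2^n&=(-\partial_x+\mathcal S_2)u_1^{n-1}&&\text{at }x=0.
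\end{aligned}\tag{2.1}
$$
The operators $\mathcal S_j$ are defined weakly by the quadratic forms
$$\mathcal S_j[v]=\int_{\mathbb R^{d-1}}p_j|v|^2+q_j|\nabla v|^2.\tag{2.2}$$
Here $p_j\ge0$ is bounded and measurable. Either $q_j\equiv0$ (a Robin condition), or $q_j$ is measurable and lies between two positive constants (a second order condition). These bounds are arbitrary and may depend on $L$. In section 4 the gradient is replaced by a single tangential derivative.

Let $\Lambda$ be the Dirichlet-to-Neumann map, with symbol $\lambda(k)=\sqrt{\eta+|k|^2}$, and let $E=e^{-L\Lambda}$. We write $\|\cdot\|$ for the $L^2$ norm and $\|v\|_{\Lambda^{\pm1}}=\|\Lambda^{\pm1/2}v\|$. In sections 3 and 4, $c$ and $C$ denote positive absolute constants.

To study the error we set $f=0$. The traces $g_1^n=u_1^n(L,\cdot)$ and $g_2^n=u_2^n(0,\cdot)$ of the subdomain solutions satisfy
$$(\Lambda+\mathcal S_j)g_j^n=(\mathcal S_j-\Lambda)Eg_{3-j}^{n-1}.$$
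Let $X_j\ge0$ be the self-adjoint operator of the closed form $\phi\mapsto\mathcal S_j[\Lambda^{-1/2}\phi]$. Then
$$\Lambda^{1/2}g_j^n=R_jE\Lambda^{1/2}g_{3-j}^{n-1},\qquad R_j=(X_j-1)(X_j+1)^{-1},\tag{2.3}$$
and $R_j$ is a self-adjoint contraction.

We glue the iterates at $x=L/2$. The energy $\int|\nabla u_j^n|^2+\eta|u_j^n|^2$ on the $j$th side is $\|E^{1/2}\Lambda^{1/2}g_j^n\|^2$. Two iterations multiply these two vectors by $T$ and $T^*$, respectively, where $T=E^{1/2}R_1ER_2E^{1/2}$. We therefore define the convergence factor by
$$\rho:=\|T\|.\tag{2.4}$$
For constant coefficients, with symbols $\sigma_j$, this is the quantity minimized in [7],
$$\rho=\sup_k\left|\frac{\sigma_1-\lambda}{\sigma_1+\lambda}\cdot\frac{\sigma_2-\lambda}{\sigma_2+\lambda}\right|e^{-2L\lambda}.\tag{2.5}$$
If $\mathcal S_1=\mathcal S_2$, then $T$ is self-adjoint and $\rho$ is also its spectral radius.

For $\phi=\Lambda^{1/2}u$, the variational formulas for $X_j(1+X_j)^{-1}$ and $(1+X_j)^{-1}$ read
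$$
\begin{aligned}
\mathcal N_j(u)&:=\tfrac12(\phi,(1+R_j)\phi)=\min_v\big(\|u-v\|_\Lambda^2+\mathcal S_j[v]\big),\\
\mathcal D_j(u)&:=\tfrac12(\phi,(1-R_j)\phi)=\sup_{v\ne0}\frac{|(\Lambda u,v)|^2}{\|v\|_\Lambda^2+\mathcal S_j[v]}.
\end{aligned}\tag{2.6}
$$
If $\mathcal N_j(u)$ is small, the transmission condition acts on $u$ like a Neumann condition. If $\mathcal D_j(u)$ is small, it acts like a Dirichlet condition. In both cases it removes little energy.

## 3. A lower bound in two dimensions

Let $d=2$. We count one coefficient function for a Robin condition and two for a second order condition. Let $r$ be the total over both sides, where the operator is counted only once if $\mathcal S_1=\mathcal S_2$. Set
$$\delta=(\sqrt\eta L)^{1/(2r+1)}.$$
By scaling we take $\eta=1$. In the two lemmas below, $\delta$ is smaller than a suitable absolute constant and all functions are real.

### 3.1. Selection of an interval

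For an interval $I$, let $v_I$ be the mean of $v$ over $I$, and let
$$|v|_I^2=\iint_{I\times I}\frac{|v(y)-v(y')|^2}{|y-y'|^2}\,dy\,dy'.$$
This seminorm is invariant under dilations, and $|v|_{\mathbb R}^2$ is a constant multiple of $\int|k||\hat v|^2$. We have
$$(|v-v_I|^2)_I\le|v|_I^2,\qquad |v_J-v_I|\le C\Big(1+\log\frac{|I|}{|J|}\Big)|v|_I\quad(J\subset I).\tag{3.1}$$
The first inequality follows from the definition. The second follows from the first along a chain of nested intervals whose lengths at most double.

We associate $r$ local forms with the transmission conditions. Each operator contributes its *primal form* $a_I[v]=\int_Ip_jv^2+q_jv'^2$. Each second order operator also contributes its *dual form* $a_I[v]=\int_Iv^2/q_j$, in the spirit of the duality for planar conductors [14]. For each form put
$$\mu_a(I)=\inf_{v\ne0}\frac{|v|_I^2+a_I[v]}{(v^2)_I}.$$
We call $a$ *weak* on $I$ if $\mu_a(I)\le8\delta^{1/2}$, and *strong* on $I$ if $\mu_a(I)\ge\delta^{-3/2}$.

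**Lemma 3.1.** *There is an interval $I$ with $c\delta^{2r-1/2}\le|I|\le\delta^{-1/2}$ on which each of the $r$ forms is weak or strong.*

*Proof.* If $I$ is cut into $N$ equal intervals $J$, then
$$|v|_I^2+a_I[v]\ge\sum_J\mu_a(J)(v^2)_J\ge N\min_J\mu_a(J)\,(v^2)_I.$$
Hence one of them satisfies $\mu_a(J)\le\mu_a(I)/N$.

Next, suppose that $\mu_a(I)\le\delta^{1/2}$. Taking an absolute value, we find $w\ge0$ with $(w^2)_I=1$ and $|w|_I^2+a_I[w]\le2\delta^{1/2}$. By (3.1), $w_J\ge1/2$ for every $J\subset I$ with $|J|\ge\delta^9|I|$. Thus $a$ is weak on every such $J$.

Now start from any interval of length $\delta^{-1/2}$, with no form marked. As long as some unmarked form is not strong, mark it, cut the interval into $N=\lceil\delta^{-2}\rceil$ parts, and pass to a part on which $\mu_a\le\delta^{1/2}$. This stops after at most $r\le4$ steps. On the final interval the unmarked forms are strong, and the marked forms are weak by the preceding paragraph. ∎

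### 3.2. A slowly converging error

We translate and dilate the whole problem so that $I=(-H/2,H/2)$, with $H=\delta^{-1/2}$. The old unit of length is multiplied by a factor $\ell\in[c\delta^{2r},1]$. The coefficients become $\ell p_j$ and $q_j/\ell$, while the numbers $\mu_a(I)$ and $\|T^n\|$ are unchanged. Keeping the same notation, we now have
$$\eta=\ell^2\le1,\qquad L\le C\delta,\qquad c|v|_{\mathbb R}\le\|v\|_\Lambda\le\|v\|_{1/2},$$
where $\|v\|_{1/2}=\|(1-\partial_{yy})^{1/4}v\|$.

Fix a nonzero $\chi\in C_c^\infty(-1/4,1/4)$ with $0\le\chi\le1$, and let
$$u(y)=\chi(y/H)\cos y.$$
Then $\|u\|_\Lambda^2\ge cH$ and $\|\Lambda u\|^2\le CH$. With $\lambda_0=\lambda(1)$ we also have
$$\|\Lambda u-\lambda_0u\|_{\Lambda^{-1}}^2+\|\Lambda u+\lambda_0u''\|_{\Lambda^{-1}}^2\le C/H=C\delta H.\tag{3.2}$$
Indeed, $\hat u(k)=\frac H2\sum_\pm\hat\chi(H(k\pm1))$, and both $\lambda-\lambda_0$ and $\lambda-\lambda_0k^2$ are bounded in modulus by $C|k^2-1|$. This gives the bound on $|k|\ge1/2$. On $|k|<1/2$, we have $1/\lambda\le CH^{16}$, while $\hat u$ decays faster than any power of $H$.

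**Lemma 3.2.** *For $j=1,2$, we have $\min\{\mathcal N_j(u),\mathcal D_j(u)\}\le C\delta H$.*

*Proof.* We drop the index $j$. A strong form satisfies
$$\|v\|_{L^2(I)}^2\le\delta\big(|v|_I^2+a_I[v]\big).\tag{3.3}$$

For a weak form, choose $w\ge0$ with $(w^2)_I=1$ and $|w|_I^2+a_I[w]\le C\delta^{1/2}$, and replace it by $\min(w,1)$. By (3.1), its mean over every unit subinterval is at least $1/2$. Reflecting $w-w_I$ at the endpoints and cutting it off on the scale $H$ gives an extension to $\mathbb R$ with
$$0\le w\le1,\qquad |w|_{\mathbb R}^2+a_I[w]\le C\delta H.$$
Let $\bar w$ be its moving average over unit intervals. Then $\bar w$ is $1$-Lipschitz and $\bar w\ge1/2$ on $[-H/4,H/4]$. The Fourier transform gives $\|w-\bar w\|_{1/2}\le C|w|_{\mathbb R}$. Since bounded Lipschitz functions are multipliers of $H^{1/2}$,
$$\|u-wu/\bar w\|_{1/2}^2+\|u'-wu'/\bar w\|_{1/2}^2\le C\delta H.\tag{3.4}$$
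By Lemma 3.1, one of the following cases occurs.

*Case 1: the primal form is strong.* By (3.2) and (3.3),
$$|(\Lambda u,v)|\le C\sqrt H\|v\|_{L^2(I)}+C\sqrt{\delta H}\|v\|_\Lambda\le C\sqrt{\delta H}\big(\|v\|_\Lambda^2+\mathcal S[v]\big)^{1/2}.$$
Hence $\mathcal D(u)\le C\delta H$.

*Case 2: $q\not\equiv0$ and the dual form is weak.* Let $\psi=wu'/\bar w$, so that $\int\psi^2/q\le C\delta H$. Then
$$|(u'',v)|\le|(\psi,v')|+|(u'-\psi,v')|\le C\sqrt{\delta H}\,\mathcal S[v]^{1/2}+C|u'-\psi|_{\mathbb R}|v|_{\mathbb R}.$$
With (3.2) and (3.4), this again gives $\mathcal D(u)\le C\delta H$.

*Case 3: the primal form is weak, and either $q\equiv0$ or the dual form is strong.* Let $g=u/\bar w$. Then $g\in H_0^1(I)$, $|g|\le2$, and $|g'|\le C$. If $q\equiv0$, the choice $v=wg$ in (2.6) gives $\mathcal N(u)\le C\delta H$.

Otherwise, let $v_0\in H_0^1(I)$, extended by zero, minimize $\|v_0-g\|_{1/2}^2+\int qv_0'^2$, and let $m$ be the minimum. Put $e=v_0-g$ and $\psi=qv_0'$. The Euler equation, and the result of testing it with $e$, are
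$$\psi'=(1-\partial_{yy})^{1/2}e\quad\text{in }I,\qquad m=\int_I\psi g'.$$
Splitting $e$ into the frequencies $|k|\le1$ and $|k|>1$, we can write $\psi=\psi_0+\psi_1$ on $I$, with $\|\psi_0'\|_{L^2(I)}+\|\psi_1\|_{1/2}\le C\|e\|_{1/2}$. Since $|\psi_0|_I\le C\|\psi_0\|_{H^1(I)}$, it follows that
$$|\psi|_I^2\le C\big(m+\|\psi\|_{L^2(I)}^2\big).$$
Also $\int_I\psi^2/q\le m$. For small $\delta$, (3.3) therefore gives $\|\psi\|_{L^2(I)}^2\le C\delta m$. Hence $m\le C\sqrt{\delta mH}$, that is, $m\le C\delta H$.

Let $v_1$ be $v_0$ truncated to the range $[-3,3]$, and let $e_1=v_1-g$. The truncation acts only where $|e|>1$, so $|e_1|\le\min(|e|,5)$ and
$$|e_1(y)-e_1(y')|\le|e(y)-e(y')|+|e(y)|\,|g(y)-g(y')|.$$
Thus $\|e_1\|_{1/2}^2\le Cm$. Now take $v=wv_1\in H_0^1(I)$. We have $v-u=(wg-u)+we_1$, and the product rule gives
$$\|we_1\|_{1/2}\le C\big(\|e_1\|_{1/2}+|w|_{\mathbb R}\big),\qquad \mathcal S[v]\le18a_I[w]+2m,$$
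where $a$ is the primal form. With (3.4), we obtain $\mathcal N(u)\le C\delta H$. ∎

**Theorem 3.3 (optimal exponents in two dimensions).** *Let $d=2$ and $0<\sqrt\eta L\le1$. For all coefficients as in (2.2) and all $n\ge1$,*
$$\|T^n\|\ge1-Cn^2(\sqrt\eta L)^{1/(2r+1)}.\tag{3.5}$$
*In particular $\rho\ge1-C\delta$. Conditions of the same type with constant coefficients achieve $\rho\le e^{-2\delta}$.*

*Proof.* For (3.5) we may assume that $\delta$ is small. Let $\phi=\Lambda^{1/2}u/\|u\|_\Lambda$, and for a contraction $B$ set $\alpha(B)=(1-(\phi,B\phi))^{1/2}$. Both $\|\phi-B\phi\|$ and $\|\phi-B^*\phi\|$ are at most $\sqrt2\alpha(B)$. The identity
$$1-BB'=(1-B)+(1-B')-(1-B)(1-B')$$
then shows that $\alpha(BB')\le\alpha(B)+\alpha(B')$.

By Lemma 3.2, $\alpha(\pm R_j)^2\le C\delta$ for one choice of sign. Moreover, $\alpha(E^{1/2})^2\le L(\phi,\Lambda\phi)/2\le C\delta$. Up to sign, $T^n$ is a product of $6n$ such factors. Hence $\alpha(\pm T^n)^2\le Cn^2\delta$, which proves (3.5).

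For the upper bound, return to $\eta=1$ and let $t_i=\delta^{1-2i}$, $1\le i\le r$. The Robin symbol $t$ contributes the factor $|\lambda-t|/(\lambda+t)$ to (2.5). As in [7, Theorem 4.9], the second order symbol $(\lambda^2+tt')/(t+t')$ contributes the product of the factors for $t$ and $t'$. We can therefore make all the $t_i$ appear. If $1\le\lambda\le\delta^{-2r}$, one of these factors is at most $(1-\delta)/(1+\delta)\le e^{-2\delta}$. For larger $\lambda$, we have $e^{-2L\lambda}\le e^{-2\delta}$. ∎

The cases $r=1,2,4$ give the exponents $1/3$, $1/5$, and $1/9$. If $\mathcal S_1=\mathcal S_2$, then $\|T^n\|=\rho^n$, and halving every error takes at least $c/\delta$ iterations. For two-sided conditions we do not bound the spectral radius, but (3.5) shows that at least $c/\sqrt\delta$ iterations are needed. In both cases the iteration count grows like a power of $1/L$ or faster.

## 4. Convergence independent of the overlap in three dimensions

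With constant coefficients, (2.5) is the same for $d=2$ and $d=3$. We now use the second tangential direction to place conductors of different strengths side by side.

Let $M\ge0$ be the smallest integer with $2^M\sqrt\eta L\ge1$. For $i\in\mathbb Z$, let $\nu(i)$ be the largest $m\le M$ such that $2^m$ divides $i$, and define
$$q(s)=L\,(\nu(i)+1)\,4^{\nu(i)}\qquad\text{for }|s-iL|<L/2.$$
For small $L$, the values of $q/L$ at $i=1,2,3,\dots$ are $1,8,1,48,1,8,1,256,\dots$. We choose
$$\mathcal S_1=\sqrt\eta-q(z)\,\partial_{yy},\qquad \mathcal S_2=\sqrt\eta-q(y)\,\partial_{zz}.\tag{4.1}$$
Each operator differentiates in one direction only, as in alternating direction methods [16]. We will see that $\mathcal S_1$ treats the low frequencies with $|k_z|\le|k_y|$, that $\mathcal S_2$ treats the other low frequencies, and that the overlap treats the high ones.

### 4.1. The continuous algorithm

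By scaling we take $L=1$. Let $W_m=2^m\mathbb Z+(-\frac12,\frac12)$. The first lemma concerns functions of one variable. The logarithmic factor $m$ in it is the reason for the factor $\nu+1$ in $q$.

**Lemma 4.1.** *Let $N=2^m$, $m\ge1$, and $0<\sigma\le1/N$. Let $\Lambda$ have the symbol $\sqrt{\sigma^2+\zeta^2}$, and let $g\in L^2(\mathbb R)$ have Fourier support in $[-\sigma,\sigma]$. Then*

(a) *$\int_{W_i}|g|^2=2^{-i}\|g\|^2$ for $0\le i\le m$;*

(b) *$\|g-N\mathbf 1_{W_m}g\|_{\Lambda^{-1}}^2\le CmN\|g\|^2$;*

(c) *there is a function $0\le\psi\le1$, equal to one on $W_m$, with $\|\psi g\|_\Lambda^2\le C(mN)^{-1}\|g\|^2$.*

*Proof.* Multiplication by an $N$-periodic function with Fourier coefficients $c_l$ produces copies of $\hat g$, shifted by $2\pi l/N$ and multiplied by $c_l$. Their supports are disjoint. On the $l$th support, the symbol lies between $\pi|l|/N$ and $C(1+|l|)/N$.

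Parseval's identity for $\mathbf 1_{W_i}$ now gives (a). The function $N\mathbf 1_{W_m}$ has $c_0=1$ and $|c_l|\le\min(1,N/|l|)$. Hence $\sum_{l\ne0}|c_l|^2N/|l|\le CmN$, which is (b).

For (c), take the $N$-periodic function
$$\psi(z)=\min\Big\{1,\frac{\log(N/(2|z|))}{\log N}\Big\},\qquad|z|\le N/2.$$
Its mean is at most $1/\log N$, and for $l\ge1$ an integration by parts gives
$$c_{\pm l}=\frac1{\pi l\log N}\int_{\pi l/N}^{\pi l}\frac{\sin s}s\,ds,\qquad |c_{\pm l}|\le\frac C{ml}\min\Big(1,\frac Nl\Big).\tag{4.2}$$
Thus $\sum_l(1+|l|)|c_l|^2\le C/m$, and (c) follows. ∎

For $t>1$, let $\Pi_j$ be the spectral projection of $X_j$ onto the complement of $[1/t,t]$. Its range consists of the components that $R_j$ damps only weakly. For $\gamma>0$, let $\Phi_0,\Phi_1,\Phi_2$ be the Fourier projections onto the three sets
$$\{\lambda>\gamma\},\qquad\{\lambda\le\gamma,\ |k_z|\le|k_y|\},\qquad\{\lambda\le\gamma,\ |k_y|<|k_z|\}.$$

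**Lemma 4.2.** *There are absolute constants $t>1$ and $\gamma>0$ such that the operators (4.1) satisfy $\|\Pi_j\Phi_j\|\le1/2$ for $j=1,2$.*

*Proof.* By symmetry we take $j=1$. Since $\mathcal S_1$ commutes with translations in $y$, it suffices to prove the estimate for each fixed $k_y=\xi$. Put $\sigma=\sqrt{\eta+\xi^2}\le\gamma$. The form becomes
$$\mathcal S[v]=\int(\sqrt\eta+\xi^2q(z))|v|^2\,dz.$$
Let $\|\phi\|=1$, with Fourier support in $[-|\xi|,|\xi|]$, and let $u=\Lambda^{-1/2}\phi$. Then $\|u\|^2\le1/\sigma$ and $\|\Lambda u\|^2\le\sqrt2\sigma$.

Write $t=K^2$. Consecutive values of $m2^m$ have ratio at most four. If $\gamma$ is small enough, depending only on $K$, then for each $\vartheta\in\{K,1/K\}$ there is an integer $m\ge4K$ with
$$\vartheta\le\sigma mN\le4\vartheta,\qquad N=2^m.\tag{4.3}$$
In particular $\sigma N\le1$, so Lemma 4.1 applies.

To estimate the spectral part above $t$, take $\vartheta=K$ and $v=(1-\psi)u$. By (c), $\|u-v\|_\Lambda^2\le C/K$. The function $v$ vanishes on $W_m$, and outside $W_m$ we have $q\le\sum_{i<m}(i+1)4^i\mathbf 1_{W_i}$. By (a),
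$$\mathcal S[v]\le(\sigma+\sigma^2mN)\|u\|^2\le5K.$$
Therefore
$$\|\mathbf 1_{(t,\infty)}(X_1)\phi\|\le\|u-v\|_\Lambda+(\mathcal S[v]/t)^{1/2}\le CK^{-1/2}.\tag{4.4}$$

To estimate the part below $1/t$, we show that for all $v$,
$$|(\Lambda u,v)|\le CK^{-1/2}\|v\|_\Lambda+CK^{1/2}\mathcal S[v]^{1/2}.\tag{4.5}$$
If $\xi^2\le\eta$, this follows from $\mathcal S[v]\ge\sigma\|v\|^2/\sqrt2$. Otherwise $\xi^2\ge\sigma^2/2$, and we take $\vartheta=1/K$. Since $N\le1/\sigma\le2^M$, we have $q\ge mN^2$ on $W_m$, and hence $\mathcal S[v]\ge\frac12\sigma^2mN^2\|v\|_{L^2(W_m)}^2$. For $g=\Lambda u$, (b) and (a) give
$$
\begin{aligned}
|(g-N\mathbf 1_{W_m}g,v)|&\le C(\sigma mN)^{1/2}\|v\|_\Lambda,\\
|(N\mathbf 1_{W_m}g,v)|&\le\sqrt N\|g\|\,\|v\|_{L^2(W_m)}\le C(\sigma mN)^{-1/2}\mathcal S[v]^{1/2}.
\end{aligned}
$$
This proves (4.5). Apply it with $\Lambda^{1/2}v=\phi_-:=\mathbf 1_{[0,1/t)}(X_1)\phi$. The left-hand side is $\|\phi_-\|^2$, and $\mathcal S[v]\le K^{-2}\|\phi_-\|^2$. Thus $\|\phi_-\|\le CK^{-1/2}$.

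Together with (4.4), this gives $\|\Pi_1\phi\|\le CK^{-1/2}$, with $C$ independent of $K$. We choose $K$ large and then $\gamma$ small. ∎

**Theorem 4.3 (uniform convergence).** *There is an absolute constant $\rho_0<1$ such that, for $d=3$ and all $\eta,L>0$, the algorithm (2.1) with the operators (4.1) satisfies $\rho\le\rho_0$.*

*Proof.* We bound $\|R_1ER_2\|$, which is at least $\rho$. Let $\|a\|=1$, $b=R_2a$, and $\tau=1-\|R_1Eb\|^2$. Each of the three contractions lowers the squared norm by at most $\tau$.

On the spectral interval $[1/t,t]$ we have $1-R_j^2=4X_j(1+X_j)^{-2}\ge1/t$. Since $\Pi_2$ commutes with $R_2$, it follows that
$$\|(1-\Pi_2)b\|^2\le t\tau,\qquad\|(1-\Pi_1)Eb\|^2\le t\tau.$$
From $(b,(1-E^2)b)\le\tau$ and $(1-E)^2\le1-E^2$, we also obtain
$$\|b-Eb\|^2\le\tau,\qquad\|\Phi_0b\|^2\le\frac\tau{1-e^{-2\gamma}}.$$
By Lemma 4.2, $\|\Phi_j\Pi_j\|\le1/2$, and so $\|\Phi_jb\|\le\frac12+2\sqrt{t\tau}$ for $j=1,2$. Therefore
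$$1-\tau\le\|b\|^2\le2\Big(\frac12+2\sqrt{t\tau}\Big)^2+\frac\tau{1-e^{-2\gamma}}.$$
This inequality fails for $\tau$ near zero. Hence $\tau\ge\tau_0$ for an absolute constant $\tau_0>0$, and we take $\rho_0=\sqrt{1-\tau_0}$. ∎

### 4.2. The discrete algorithm

The coefficient in (4.1) is constant on cells of width $L$, so a mesh with $h=L$ resolves it. We impose the seven-point scheme on $h\mathbb Z^3$ at the nodes with $x\le h$ for $u_1$, and with $x\ge0$ for $u_2$. In (2.1), we use the centered difference for $\partial_x$, with one layer of ghost nodes, and three-point differences for $\partial_{yy}$ and $\partial_{zz}$. After the ghost nodes are eliminated, the subdomain matrices have the same sparsity pattern as for Robin conditions. In the discrete energy of a subdomain, the terms lying in its boundary plane have weight $1/2$.

**Corollary 4.4.** *Two iterations of this discrete algorithm reduce the energy norm of the error in each subdomain by a factor that is bounded by an absolute constant less than one, for all $\eta,h>0$.*

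*Proof.* Take $h=1$ and $k\in[-\pi,\pi]^2$. The homogeneous solutions are $e^{\pm\theta x}$, where
$$4\sinh^2(\theta/2)=\eta+4\sin^2(k_y/2)+4\sin^2(k_z/2).$$
Formula (2.3) holds with the symbols $\sinh\theta$ for $\Lambda$ and $e^{-\theta}$ for $E$. Summation by parts shows that the subdomain energy is $\|g_j^n\|_\Lambda^2$. It is thus again enough to bound $\|R_1ER_2\|$.

If $\eta\ge1$, then $\|E\|\le e^{-c}$. If $\eta<1$, both $\theta$ and $\sinh\theta$ are comparable to $\sqrt{\eta+|k|^2}$, and $4\sin^2(\xi/2)$ is comparable to $\xi^2$, with absolute constants.

Lemma 4.1 holds on $\mathbb Z$, with $W_i=2^i\mathbb Z$ and $-N/2<l\le N/2$. Indeed, all coefficients of $N\mathbf 1_{W_m}$ now equal one. The restriction of $\psi$ to $\mathbb Z$ has the coefficients $\sum_nc_{l+nN}$, which by (4.2) are bounded by $C/(m(1+|l|))$. The two sums in the proof therefore obey the same bounds. With the same three frequency sets, the proofs of Lemma 4.2 and Theorem 4.3 now apply, and only the absolute constants change. ∎

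## 5. Approximation of the optimal operator in three dimensions

We now drop the requirement that a mesh of size $L$ resolve the coefficient, and we use the same scalar condition on both sides,
$$\mathcal S_1=\mathcal S_2=\sqrt\eta-\nabla\cdot(q(y,z)\nabla).\tag{5.1}$$
By scaling we take $\eta=1$. Let $\mathcal Q$ be the set of positive functions that are $N\mathbb Z^2$-periodic for some integer $N$, and piecewise constant on finitely many polygons in each period cell. For $q\in\mathcal Q$, let $F_q=\Lambda+1-\nabla\cdot q\nabla$. For self-adjoint operators bounded below by one, we write $F_n\to F$ if $\|F_n^{-1}-F^{-1}\|\to0$ on $L^2(\mathbb R^2)$.

The optimal choice $\mathcal S_j=\Lambda$ corresponds to $F=2\Lambda$. Following the strategy of [3], we reach it by adding elementary nonlocal terms one at a time. Each term is produced by parallel wires laid in narrow gaps cut into the existing coefficient. The subdomain conducts across these gaps, so the earlier wires remain effective.

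**Lemma 5.1.** *Let $q\in\mathcal Q$, let $a,t>0$, and let $\mathbf e$ be a unit vector with rational coordinates. Let $B$ have the symbol*
$$a\,\frac{(k\cdot\mathbf e)^2}{t^2+(k\cdot\mathbf e)^2}.\tag{5.2}$$
*Then $F_q+B$ is a limit of operators $F_{q'}$ with $q'\in\mathcal Q$.*

*Proof.* Rational rotations preserve $\mathcal Q$, so we may assume that $\mathbf e$ points in the $y$ direction. Then
$$B[v]=\int\beta[v(\cdot,z)]\,dz,\qquad\beta[g]=a\min_\omega\big(\|g-\omega\|^2+t^{-2}\|\omega'\|^2\big).$$
For $1/s\in\mathbb N$, let $B_s[v]=s\sum_i\beta[v(\cdot,is)]$. The error of this Riemann sum satisfies
$$|B_s[v]-B[v]|\le2as\|v\|\,\|\partial_zv\|\le C(a,q)\,s\,F_q[v].$$
Hence $F_q+B_s\to F_q+B$ as $s\to0$. It suffices to approximate $F:=F_q+B_s$ for fixed $s$.

*Construction.* In the half plane $X>0$, consider functions with boundary values one on $|Z|<\theta$ and zero on $|Z|>1$, where $0<\theta<1$. The conformal map onto a rectangle shows that their least Dirichlet integral is $2\mathbf K(\theta)/\mathbf K(\sqrt{1-\theta^2})$, where $\mathbf K$ is the complete elliptic integral of the first kind. This ratio takes all positive values, and we choose $\theta$ so that it equals $as$. Define
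$$
q_\varepsilon=\begin{cases}
as/(2\theta\varepsilon t^2),&\operatorname{dist}(z,s\mathbb Z)<\theta\varepsilon\quad\text{(wires)},\\
\varepsilon^2,&\theta\varepsilon<\operatorname{dist}(z,s\mathbb Z)<\varepsilon\quad\text{(gaps)},\\
q,&\text{elsewhere}.
\end{cases}
$$

To prove $F_{q_\varepsilon}\to F$, we use the Floquet–Bloch decomposition on a common period cell $Y$. For a Bloch parameter $\kappa$, the forms are integrated over $Y$ and act on functions $v$ for which $e^{-\mathrm i\kappa\cdot(y,z)}v$ is periodic. Take any sequence $\varepsilon\to0$ with Bloch parameters $\kappa_\varepsilon\to\kappa$. We prove two statements.

(i) If $F_{q_\varepsilon}[v_\varepsilon]$ is bounded, a subsequence converges in $L^2(Y)$ to some $v$, and along it $F[v]\le\liminf F_{q_\varepsilon}[v_\varepsilon]$.

(ii) Every smooth $v$ is the $L^2(Y)$ limit of functions $v_\varepsilon$ with $\limsup F_{q_\varepsilon}[v_\varepsilon]\le F[v]$.

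These imply that, if $f_\varepsilon\rightharpoonup f$ in $L^2(Y)$, the minimizers of $F_{q_\varepsilon}[v]-2\operatorname{Re}(f_\varepsilon,v)$ converge strongly to the minimizer of the limit problem. Since the limit inverse on $Y$ is compact, the inverses converge in norm. This holds for all convergent sequences of Bloch parameters in a compact set, so the convergence is uniform in $\kappa$. Hence $F_{q_\varepsilon}\to F$.

*Proof of (i).* The number $\|v\|_\Lambda^2$ is the least value of $\int_{x>0}|\nabla U|^2+|U|^2$ among extensions $U$ of $v$. Along a subsequence, the minimal extensions $U_\varepsilon$ converge weakly in $H^1$ to some $U$, and their traces converge in $L^2(Y)$ to $v\in H^{1/2}$. Between the lines $z\in s\mathbb Z$, the function $v$ is in $H^1$. A piecewise $H^1$ function in $H^{1/2}$ has no jumps, so $v\in H^1$, and
$$\int q|\nabla v|^2\le\liminf\int_{\operatorname{dist}(z,s\mathbb Z)>\varepsilon}q|\nabla v_\varepsilon|^2.\tag{5.3}$$

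Consider one line, say $z=0$. On either side of its gaps, the maps $z\mapsto v_\varepsilon(\cdot,z)\in L^2$ are uniformly $\frac12$-Hölder continuous. Therefore $v_\varepsilon(\cdot,\varepsilon Z)\to v(\cdot,0)$, uniformly for bounded $|Z|>1$. Let $\omega_\varepsilon(y)$ be the mean of $v_\varepsilon$ across the wire. The energy in the wire is at least $ast^{-2}\|\omega_\varepsilon'\|^2$, and its boundedness gives $\|v_\varepsilon(\cdot,\varepsilon Z)-\omega_\varepsilon\|=O(\varepsilon)$ for $|Z|<\theta$.

The functions $U_\varepsilon(\varepsilon X,y,\varepsilon Z)$ have bounded Dirichlet integrals in $(X,Z)$, since these are invariant under dilation. Their boundary values on $1<|Z|<2$ are bounded in $L^2$. By Poincaré's inequality, they are bounded in $L^2_y(H^1(D))$ for every half disc $D$. Thus $\omega_\varepsilon$ is bounded in $H^1$, and we may pass to weak limits $\omega$ and $\tilde U$.

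For almost every $y$, the boundary values of $\tilde U$ are $\omega(y)$ on $|Z|<\theta$ and $v(y,0)$ on $|Z|>1$. By the choice of $\theta$, the lower limit of the energy of $U_\varepsilon$ in any fixed tube around the line is at least $as\|v(\cdot,0)-\omega\|^2$. The tube and the wire together thus contribute at least $s\beta[v(\cdot,0)]$. Outside the tubes we use weak lower semicontinuity. Summing over the lines, shrinking the tubes, and adding (5.3) and the $L^2$ term proves (i).

*Proof of (ii).* Let $U$ be the minimal extension of $v$, and let $\omega_i$ be the minimizer in $\beta[v(\cdot,is)]$. These functions are smooth. Truncating the extremal function of the half plane problem near the values zero and one, and rescaling its range, gives a compactly supported Lipschitz function $\Psi$. It has the same prescribed boundary values, and its Dirichlet integral is as close to $as$ as we wish. Let $v_\varepsilon$ be the trace of
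$$U_\varepsilon=U+\sum_i\Psi\Big(\frac x\varepsilon,\frac{z-is}\varepsilon\Big)(\omega_i-U).$$
The energy of this extension tends to
$$\|v\|_\Lambda^2+\Big(\int|\nabla\Psi|^2\Big)\sum_i\|\omega_i-v(\cdot,is)\|^2.$$
On the $i$th wire $v_\varepsilon=\omega_i$, which contributes $ast^{-2}\|\omega_i'\|^2$. The gaps contribute $O(\varepsilon)$, and elsewhere $v_\varepsilon=v$.

Finally, we multiply by $e^{\mathrm i(\kappa_\varepsilon-\kappa)\cdot(y,z)}$ to obtain the right Bloch parameter. This changes the energy by $o(1)$, because $v_\varepsilon$ and $\int_Yq_\varepsilon$ are uniformly bounded. A diagonal argument with $\int|\nabla\Psi|^2\to as$ proves (ii). ∎

**Theorem 5.2 (vanishing convergence factor).** *Let $d=3$ and $\eta>0$. There are periodic, piecewise constant, positive functions $q_n$ such that the algorithm (2.1) with the conditions (5.1) and $q=q_n$ satisfies $\rho\to0$ as $n\to\infty$, for every fixed $L>0$.*

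*Proof.* Let $\mathcal C$ be the closure of $\{F_q:q\in\mathcal Q\}$. Letting a constant $q$ tend to zero shows that $\Lambda+1\in\mathcal C$. For bounded $B\ge0$, the identity
$$(F_n+B)^{-1}-(F+B)^{-1}=\big(1-(F_n+B)^{-1}B\big)(F_n^{-1}-F^{-1})\big(1-B(F+B)^{-1}\big)$$
shows that adding $B$ preserves convergence. By Lemma 5.1 and induction, $\mathcal C$ contains $\Lambda+1$ plus any finite sum of operators (5.2).

Integrating first over the circle, we find
$$\frac1{2\pi}\int_1^\infty\!\!\int_{|\mathbf e|=1}\frac{(k\cdot\mathbf e)^2}{t^2+(k\cdot\mathbf e)^2}\,d\mathbf e\,dt=\int_1^\infty\Big(1-\frac t{\sqrt{t^2+|k|^2}}\Big)dt=\lambda(k)-1.$$
Rational points are dense on the circle. Riemann sums therefore give finite sums $b_n\ge0$ of symbols (5.2) that converge to $\lambda-1$ locally uniformly. Since $\lambda\to\infty$ at infinity, $(\lambda+1+b_n)^{-1}\to(2\lambda)^{-1}$ uniformly. Hence $2\Lambda\in\mathcal C$, and we can choose $q_n\in\mathcal Q$ with $F_{q_n}\to2\Lambda$.

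For these conditions $T=A^2$, where
$$A=E^{1/2}R_1E^{1/2}=2(\Lambda E)^{1/2}\big((2\Lambda)^{-1}-F_{q_n}^{-1}\big)(\Lambda E)^{1/2}.$$
Since $2\|\Lambda E\|\le1/L$, we obtain $\rho\le L^{-2}\|(2\Lambda)^{-1}-F_{q_n}^{-1}\|^2\to0$. ∎

## 6. Conclusion

For the model problem on two overlapping half spaces, the effect of restricting to constant transmission coefficients depends on the dimension. In two dimensions, nonnegative variable coefficients can improve $1-\rho$ by at most a constant factor, so the exponents of [7] remain optimal. In three dimensions, the deterioration with the overlap is caused by this restriction. Second order conditions resolved by the mesh give a uniform contraction, and with coefficients on finer scales the continuous algorithm comes arbitrarily close to the optimal Schwarz method. It remains open how small the uniform factor can be made with coefficients resolved by the mesh, and whether a uniform factor is then possible with the same condition on both sides.

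## References

[1] M. Bellieud and G. Bouchitté, *Homogenization of elliptic problems in a fiber reinforced structure. Non local effects*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 26 (1998), pp. 407–436.

[2] M. Briane and J. Casado-Díaz, *Asymptotic behaviour of equicoercive diffusion energies in dimension two*, Calc. Var. Partial Differential Equations, 29 (2007), pp. 455–479.

[3] M. Camar-Eddine and P. Seppecher, *Closure of the set of diffusion functionals with respect to the Mosco-convergence*, Math. Models Methods Appl. Sci., 12 (2002), pp. 1153–1176.

[4] W. Chen, X. Xu, and S. Zhang, *On the optimal convergence rate of a Robin-Robin domain decomposition method*, J. Comput. Math., 32 (2014), pp. 456–475.

[5] X. Claeys and E. Parolin, *Robust treatment of cross-points in optimized Schwarz methods*, Numer. Math., 151 (2022), pp. 405–442.

[6] V. Dolean, M. J. Gander, and A. Kyriakis, *Closed form optimized transmission conditions for complex diffusion with many subdomains*, arXiv:2204.09754, 2022.

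[7] M. J. Gander, *Optimized Schwarz methods*, SIAM J. Numer. Anal., 44 (2006), pp. 699–731.

[8] M. J. Gander and G. H. Golub, *A non-overlapping optimized Schwarz method which converges with an arbitrarily weak dependence on h*, in Proceedings of the 14th International Conference on Domain Decomposition Methods, 2002.

[9] M. J. Gander and F. Kwok, *Best Robin parameters for optimized Schwarz methods at cross points*, SIAM J. Sci. Comput., 34 (2012), pp. A1849–A1879.

[10] M. J. Gander and T. Vanzan, *Heterogeneous optimized Schwarz methods for second order elliptic PDEs*, SIAM J. Sci. Comput., 41 (2019), pp. A2329–A2354.

[11] M. J. Gander and H. Zhang, *Schwarz methods by domain truncation*, Acta Numer., 31 (2022), pp. 1–134.

[12] Y. Gu and F. Kwok, *On the choice of Robin parameters for the optimized Schwarz method for domains with non-conforming heterogeneities*, J. Sci. Comput., 89 (2021).

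[13] C. Japhet, *Optimized Krylov-Ventcell method. Application to convection-diffusion problems*, in Proceedings of the 9th International Conference on Domain Decomposition Methods, 1998, pp. 382–389.

[14] J. B. Keller, *A theorem on the conductivity of a composite medium*, J. Math. Phys., 5 (1964), pp. 548–549.

[15] P.-L. Lions, *On the Schwarz alternating method. III: A variant for nonoverlapping subdomains*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1990.

[16] D. W. Peaceman and H. H. Rachford, Jr., *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., 3 (1955), pp. 28–41.

[17] A. Taghibakhshi, N. Nytko, T. Zaman, S. MacLachlan, L. Olson, and M. West, *Learning interface conditions in domain decomposition solvers*, in Advances in Neural Information Processing Systems 35, 2022; arXiv:2205.09833.
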